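# Optimal Hölder Recovery of Random Matrices from Structured Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how stably a random matrix can be recovered from $k$ linear measurements when the measurement matrices come from a smooth family, such as rank-1, symmetric rank-1, or Vandermonde rank-1 matrices. To each realization we attach two exponents $\beta_-\le\beta_+$, read off from the radius at which the $k$-dimensional density of the distribution is largest. For every nondegenerate family and almost all measurement parameters, the best success probability of a $\beta$-Hölder decoder lies between $\mathrm P[\beta_->\beta]$ and $\mathrm P[\beta_+\ge\beta]$. Neither bound depends on the family. In particular, $k>s/(1-\beta)$ measurements from any such family suffice for random matrices supported on a set of upper Minkowski dimension $s$, and this threshold is optimal. We also find the exact Hölder exponent for a class of fractal matrices. It includes $m\times n$ matrices of upper Minkowski dimension above $mn/2$ that can be recovered from a single measurement. Recovery of all matrices in a set behaves differently: for Vandermonde rank-1 measurements, its exponent can be exponentially small in $mn/k$.

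## 1 Introduction

A matrix of low description complexity is determined by far fewer linear measurements than it has entries. In applications the measurement matrices are usually structured, either because the device dictates their form or because general matrices are expensive to store. Standard examples are the rank-1 matrices $ab^{\mathsf T}$ [7] and the symmetric matrices $aa^{\mathsf T}$ used in covariance sketching [8].

To make the problem precise, let $\mathcal V\subseteq\mathbb R^{m\times n}$ be a linear space of dimension $N$, and let $\phi\colon\mathcal O\to\mathcal V$ be a smooth mapping on an open set $\mathcal O\subseteq\mathbb R^p$. Parameters $\mathbf t=(t_1,\dots,t_k)\in\mathcal O^k$ define the measurements
$$\Phi_{\mathbf t}X=\big(\langle\phi(t_1),X\rangle,\dots,\langle\phi(t_k),X\rangle\big).$$
For a bounded random matrix $\mathsf X$ in $\mathcal V$ and $\beta\in(0,1)$, set
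$$\Pi_\beta(\Phi)=\sup\big\{\mathrm P[g(\Phi\mathsf X)=\mathsf X]:\ g\colon\mathbb R^k\to\mathcal V\text{ is }\beta\text{-Hölder continuous}\big\}.$$
Thus $\Pi_\beta=1$ means that $\beta$-Hölder recovery is possible with arbitrarily small error probability. How large is $\Pi_\beta(\Phi_{\mathbf t})$, and does it depend on the family $\phi$?

For unstructured measurements, Hunt and Kaloshin [5] showed that almost every linear mapping into $\mathbb R^k$ has a $\beta$-Hölder inverse on a set of upper Minkowski dimension $s$ if $\beta<1-2s/k$. In the probabilistic setting of analog compression [2, 3], the condition improves to $\beta<1-s/k$ [4]. Barański, Gutman, and Śpiewak [6] proved a pointwise version of this bound and showed that it is sharp. They also obtained every $\beta<1$ when the Assouad dimension is below $k$, and showed that almost sure recovery fails when the distribution has Hausdorff dimension above $k$.

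Riegler, Koliander, Stotz, and Bölcskei [1, Theorem 2.2] obtained the range $\beta<1-s/k$ for $\phi(a,b)=ab^{\mathsf T}$. Their proof goes through a quantitative null-space property. It uses that, for $X$ of unit norm, $|a^{\mathsf T}Xb|\le\delta$ has probability $O(\delta\log(1/\delta))$. Other families do not satisfy this estimate. For example, $|a^{\mathsf T}Xa|\le\delta$ has probability of order $\sqrt\delta$ when $X$ is symmetric of rank one.

Recent work on inverse problems treats structured measurements of smooth models. It gives Lipschitz stability on $d$-dimensional manifolds from more than $2d$ random measurements under a rank condition [9], and Hölder stability for analytic models from an unspecified finite number of measurements [10].

*Contributions.* We bound $\Pi_\beta$ from above and below for each individual distribution, by quantities that do not involve $\phi$. The bounds determine the optimal Hölder exponent except in a critical case described in Section 2. We are not aware of an earlier published result of this kind, even for unstructured or rank-1 measurements. It follows that the probabilistic threshold of [1] holds for every nondegenerate family.

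We show that the null-space property used in [1] is false in this generality. It is replaced by an estimate for pairs of typical matrices with nearly equal measurements, which is our main technical result (Proposition 2.1). The external input is Zahl's Kakeya-type estimate for polynomial graphs [14]. The use of such estimates in projection problems goes back to Käenmäki, Orponen, and Venieri [12]. The resulting theorems [12–14] state that dimension is preserved, whereas decoding requires injectivity. The quantity from which our exponents are read off is closely related to the potential behind the dimension profiles of Falconer and Howroyd [11].

*Organization of the paper.* Section 2 states the main results. Section 3 derives thresholds in terms of dimensions, and Section 4 computes exact exponents for a class of fractal matrices. Sections 5–7 and the appendix contain the proofs.

*Notation.* We identify $\mathcal V$ with $\mathbb R^N$ and polynomials with their coefficient vectors. All these spaces, and $\mathbb R^k$, carry the maximum norm $\|\cdot\|$, and $B(x,r)$ is the closed ball. A number is *dyadic* if it is an integer power of two. The scales $\delta,\rho,r$ are dyadic unless stated otherwise, also in maxima and limits. The half-open dyadic cube of side $r$ containing $x$ is $Q_r(x)$, so that $Q_r(x)\subseteq B(x,r)$. We write $\mu$ for the distribution of $\mathsf X$, $\lambda$ for Lebesgue measure, and a.a. for almost all. Upper Minkowski dimension and Assouad dimension are denoted by $\overline{\dim}_{\mathrm B}$ and $\dim_{\mathrm A}$. Positive constants $c,C$ may change from line to line and do not depend on the scales.

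## 2 Main Results

The only assumption on the measurement family is the linear version of a condition familiar from Diophantine approximation [15].

**Definition 2.1.** A $C^\infty$ mapping $\phi\colon\mathcal O\to\mathcal V$ is *nondegenerate* if, for a.a. $t\in\mathcal O$, its partial derivatives at $t$ of all orders, including order zero, span $\mathcal V$.

A real-analytic mapping on a connected domain is nondegenerate as soon as its values span $\mathcal V$. This covers unstructured matrices, the matrices $ab^{\mathsf T}$, and the matrices $aa^{\mathsf T}$ with $\mathcal V$ the space of symmetric matrices. It also covers the *Vandermonde rank-1 family*
$$\phi(t)=(1,t,\dots,t^{m-1})^{\mathsf T}\,(1,t^m,\dots,t^{m(n-1)}),\qquad t\in\mathbb R,\tag{2.1}$$
in which one real number specifies a measurement.

**Definition 2.2.** For $\kappa>0$, let $\rho_\kappa(X,\delta)$ be the largest of the dyadic radii $r\ge\delta$ that maximize $\mu(B(X,r))/r^\kappa$. Set
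$$\beta_\kappa(X)=\liminf_{\delta\to0}\frac{\log\rho_\kappa(X,\delta)}{\log\delta}\in[0,1],$$
and
$$\beta_-(X)=\lim_{\kappa\uparrow k}\beta_\kappa(X),\qquad \beta_+(X)=\lim_{\kappa\downarrow k}\beta_\kappa(X).$$

Increasing $\kappa$ can only decrease $\rho_\kappa$. The two limits therefore exist, and $\beta_-\le\beta_+$.

**Theorem 2.1.** *Let $\phi$ be nondegenerate, let $\mathsf X$ be a bounded random matrix in $\mathcal V$, and let $k\ge1$ and $\beta\in(0,1)$. Then, for Lebesgue a.a. $\mathbf t\in\mathcal O^k$,*
$$\mathrm P[\beta_-(\mathsf X)>\beta]\ \le\ \Pi_\beta(\Phi_{\mathbf t})\ \le\ \mathrm P[\beta_+(\mathsf X)\ge\beta].\tag{2.2}$$

*Proof.* See Section 5. ∎

Informally, measurements known to precision $\delta$ locate a typical matrix up to the radius $r\ge\delta$ at which the $k$-dimensional density of $\mu$ is largest. If $\beta_-(\mathsf X)=\beta_+(\mathsf X)$ almost surely, then (2.2) is an identity for all but countably many $\beta$, and all nondegenerate families perform equally well.

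We do not determine $\Pi_\beta$ in the critical case $\beta_-<\beta_+$, and the exponents $\beta_\kappa$ cannot do so. The uniform distributions on a $k$-dimensional disc and on a round $k$-sphere both have $\beta_-=0$ and $\beta_+=1$. For the disc, $\Pi_\beta(\Phi)=1$ whenever $\Phi$ is injective on its plane. For the sphere, reflection along a kernel direction gives $\Pi_\beta(\Phi)\le1/2$ for every $\Phi$.

Translating $\mathsf X$, or rescaling it by a power of two, changes none of the terms in (2.2). In all proofs we therefore assume that $\mu([0,1)^N)=1$. Then $\rho_\kappa(X,\delta)\le1$ for $X\in[0,1)^N$ and $\delta\le1$.

In Section 5 we further reduce the theorem to the *one-parameter setting*. Here the measurements are
$$\Phi_{\mathbf u}X=\big(\langle\phi_i(u_i),X\rangle\big)_{i=1}^k,\qquad\mathbf u\in[0,1)^k,$$
where each $\phi_i\colon[0,1]\to\mathcal V$ is smooth and, for some $J\ge1$, the functions $f_X=\langle\phi_i(\cdot),X\rangle$ satisfy
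$$|f_X(u)|\le\tfrac12\|X\|,\qquad\max_{0\le j\le J}|f_X^{(j)}(u)|\ge c\|X\|,\qquad\text{for all }u\text{ and }X.\tag{2.3}$$

The lower bound in (2.2) rests on the following result. It says that two typical matrices at distance about $\rho$ can have measurements within $\delta$ only if $\mu$ is at least $k$-dimensional between these two scales.

**Proposition 2.1.** *In the one-parameter setting, for a.a. $\mathbf u$ and every $\varepsilon>0$, there is a Borel function $\delta_0$, positive $\mu$-almost everywhere, with the following property. If*
$$\delta\le\min\{\rho,\delta_0(X),\delta_0(X')\},\qquad\|\Phi_{\mathbf u}(X-X')\|\le\delta,\qquad\rho/8<\|X-X'\|\le\rho/4,$$
*then*
$$\mu(B(X,\delta))\le\delta^{-\varepsilon}(\delta/\rho)^k\,\mu(B(X,\rho)).$$

*Proof.* See Section 6. ∎

The upper bound uses a localized projection estimate. Write $S_\delta(X)=\Phi_{\mathbf u}^{-1}\big(Q_\delta(\Phi_{\mathbf u}X)\big)$.

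**Proposition 2.2.** *In the one-parameter setting, the following holds for a.a. $\mathbf u$, every $\varepsilon>0$, and $\mu$-a.a. $X$. For all sufficiently small $\delta$ and all $\rho\in[\delta,1]$,*
$$\mu\big(Q_\rho(X)\cap S_\delta(X)\big)\le\delta^{-\varepsilon}\max_{\delta\le r\le\rho}(\delta/r)^k\mu(B(X,r)).$$

*Proof.* See Section 6. ∎

Our second theorem shows that the family does matter if every matrix in a set has to be recovered.

**Theorem 2.2.** *Let $\phi$ be the family (2.1), let $0<s<k<mn$, and set $M=\lfloor(mn-1)/k\rfloor$. There is a compact set $\mathcal U\ni0$ with $\overline{\dim}_{\mathrm B}(\mathcal U)\le s$ such that*
$$\inf\Big\{\|\Phi_{\mathbf t}X\|\big/\|X\|^{1/\beta}:X\in\mathcal U\setminus\{0\}\Big\}=0$$
*for all $\beta>(1-s/k)^M$ and all $\mathbf t$ in a nonempty open set.*

*Proof.* See Section 7. ∎

For $M\ge2$, the null-space property [1, Proposition 2.2] thus fails for this family. Since $\overline{\dim}_{\mathrm B}(\mathcal U-\mathcal U)\le2s$, the deterministic statement [1, Theorem 2.2 i)] fails as well whenever $(1-s/k)^M<1-2s/k$.

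## 3 Thresholds in Terms of Dimension

We now bound $\beta_\kappa$ by familiar dimensions. The following counting lemma is used again in Section 5.

**Lemma 3.1.** *For each $\delta$, let $\mathcal R_\delta$ be a countable Borel partition of $\mathcal V$, and let $R_\delta(X)$ be its member containing $X$. Let $E$ be a Borel set. Suppose that, for every dyadic cube $Q$ of side $\rho\in[\delta,1]$, the set $E\cap Q$ meets at most $C(\rho/\delta)^s$ members of $\mathcal R_\delta$. Then, for every $\varepsilon>0$, $\mu$-a.a. $X\in E$, and all sufficiently small $\delta$,*
$$\mu(R_\delta(X))\ge\delta^\varepsilon(\delta/\rho)^s\mu(B(X,\rho)),\qquad\text{for all }\rho\in[\delta,1].$$

*Proof.* Let $3Q$ be the union of $Q$ and its neighbors. The points of $E\cap Q$ that violate the inequality lie in at most $C(\rho/\delta)^s$ sets, each of mass at most $\delta^\varepsilon(\delta/\rho)^s\mu(3Q)$. Summing over $Q$ and $\rho$ gives total mass $O(\delta^\varepsilon\log(1/\delta))$. This is summable over dyadic $\delta$, so the Borel–Cantelli lemma applies. ∎

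Let $\underline d(X)$ and $\overline d(X)$ be the lower and upper limits of $\log\mu(B(X,r))/\log r$ as $r\to0$.

**Lemma 3.2.** *The following properties hold.*

i) *If $\overline d(X)<\kappa$, then $\beta_\kappa(X)\ge(\kappa-\overline d(X))/(\kappa-\underline d(X))$.*

ii) *If $\mu(\mathcal U)=1$ and $\dim_{\mathrm A}(\mathcal U)<\kappa$, then $\beta_\kappa=1$ $\mu$-almost everywhere.*

iii) *If $\underline d(X)>\kappa$, then $\beta_\kappa(X)=0$.*

*Proof.* Write $\rho=\rho_\kappa(X,\delta)$. For i), fix $\eta>0$. For small $\delta$,
$$\delta^{\overline d(X)+\eta-\kappa}\le\frac{\mu(B(X,\delta))}{\delta^\kappa}\le\frac{\mu(B(X,\rho))}{\rho^\kappa}\le C\rho^{\underline d(X)-\eta-\kappa}.$$
Take logarithms, and let $\delta\to0$ and then $\eta\to0$.

For ii), choose $s\in(\dim_{\mathrm A}(\mathcal U),\kappa)$. By the definition of Assouad dimension, Lemma 3.1 applies to $E=\mathcal U$ and the partitions into dyadic cubes. Together with the maximality of $\rho$, it gives $(\rho/\delta)^{\kappa-s}\le\delta^{-\varepsilon}$ for small $\delta$, where $\varepsilon>0$ is arbitrary.

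In case iii), the density tends to zero with $r$, so $\rho$ is bounded away from zero. ∎

**Theorem 3.1.** *Let $\phi$ be nondegenerate and $\beta\in(0,1)$. The following statements hold for Lebesgue a.a. $\mathbf t$.*

i) *If $s_0\le\underline d(\mathsf X)\le\overline d(\mathsf X)\le s<k$ almost surely and $\beta<(k-s)/(k-s_0)$, then $\Pi_\beta(\Phi_{\mathbf t})=1$.*

ii) *If $\mathrm P[\mathsf X\in\mathcal U]=1$ and $k>\overline{\dim}_{\mathrm B}(\mathcal U)/(1-\beta)$, then $\Pi_\beta(\Phi_{\mathbf t})=1$.*

iii) *If $\mathrm P[\mathsf X\in\mathcal U]=1$ and $k>\dim_{\mathrm A}(\mathcal U)$, then $\Pi_\beta(\Phi_{\mathbf t})=1$.*

iv) *If $\underline d(\mathsf X)>k$ almost surely, then $\Pi_\beta(\Phi_{\mathbf t})=0$.*

*Proof.* Items i), iii), and iv) follow from Theorem 2.1 and Lemma 3.2. Item ii) is the case $s_0=0$ of i), because $\overline d(\mathsf X)\le\overline{\dim}_{\mathrm B}(\mathcal U)$ almost surely. Indeed, for $s'>\overline{\dim}_{\mathrm B}(\mathcal U)$, the $\delta$-cubes of mass below $\delta^{s'}$ have total mass $O(\delta^c)$, and the Borel–Cantelli lemma applies. ∎

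**Example 3.1.** A bounded subset of a semialgebraic set of dimension $s$ has Assouad dimension at most $s$ [17]. By item iii), every bounded random matrix of rank at most $r$ can be recovered from $k>(m+n-r)r$ measurements of the form (2.1), with any exponent $\beta<1$ and arbitrarily small error probability. The same holds, with the corresponding dimensions, for the sparse matrices and the QR decompositions with sparse R-component in [1, Section 3].

**Example 3.2.** The attractor sets in [1, Section 4], with positive contractivities and nonoverlapping components, are products of $n$ strongly separated graph-directed sets of dimension $d$. These factors are Ahlfors regular [18], so the product has Assouad dimension $nd$. For every distribution on such a set and every nondegenerate family, $k>nd$ measurements therefore give every exponent $\beta<1$. The range in [1], for rank-1 measurements, is $\beta<1-nd/k$.

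## 4 Matrices with Lacunary Digits

We next consider matrices whose optimal exponent lies strictly between $0$ and $1$. Let $\mathcal V=\mathbb R^{m\times n}$ and $N=mn$, and fix $0<\ell\le N$ and $1<a<L$. Define
$$F(j)=\Big\lfloor\ell\,\lambda\Big([0,j]\cap\bigcup_{i\ge0}[L^i,aL^i]\Big)\Big\rfloor.$$
The entries of $\mathsf X\in[0,1)^N$ are specified by their binary digits. For each $j\ge1$, the $j$-th digits of the first $F(j)-F(j-1)$ entries are fair bits, and the remaining $j$-th digits are zero. All the fair bits are independent.

The distribution $\mu$ gives equal mass to $2^{F(j)}$ dyadic cubes of side $2^{-j}$. Hence, on its support,
$$2^{-F(j)}\le\mu(B(X,2^{-j}))\le3^N2^{-F(j)}.\tag{4.1}$$
Evaluating $F(j)/j$ near $j=L^i$ and $j=aL^i$ gives
$$\underline d=s_0:=\frac{\ell(a-1)}{L-1},\qquad\overline d=s:=\frac{s_0L}{a}.$$
Every subset of the support with positive probability has upper Minkowski dimension $s$.

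**Theorem 4.1.** *Let $\phi$ be nondegenerate and $s_0<k<\ell$. Set*
$$\beta^*=\frac{k}{k+\ell(a-1)}.$$
*Then, for Lebesgue a.a. $\mathbf t$, we have $\Pi_\beta(\Phi_{\mathbf t})=1$ if $\beta<\beta^*$ and $\Pi_\beta(\Phi_{\mathbf t})=0$ if $\beta>\beta^*$.*

*Proof.* Let $s_0<\kappa<\ell$ and $w=1+\ell(a-1)/\kappa$, so that $a<w<L$. By (4.1), the binary logarithm of the $\kappa$-dimensional density at radius $2^{-j}$ is $\kappa j-F(j)+O(1)$. Up to a bounded error, this function has peaks of increasing heights $(\kappa-s_0)L^i$ at $j=L^i$. After each peak it falls with slope $\kappa-\ell$ until $j=aL^i$. It then rises with slope $\kappa$ and regains the height of the peak at $j=wL^i$.

Consequently, $-\log_2\rho_\kappa(X,2^{-j})$ is at least $L^i-O(1)$ for $L^i\le j\le wL^i+O(1)$. It equals $L^i+O(1)$ for $L^i\le j\le wL^i-O(1)$, and it equals $j+O(1)$ for $wL^i+O(1)\le j\le L^{i+1}$. Thus $\beta_\kappa(X)=1/w$. This is continuous in $\kappa$, so $\beta_-=\beta_+=\beta^*$, and Theorem 2.1 applies. ∎

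**Example 4.1.** Take $\ell=N$, $a=2$, and $L=N+2$. The entries of $\mathsf X$ are then i.i.d., $s_0<1$, and $s>N/2$. Thresholds based on upper Minkowski dimension require more than $N/2$ measurements. By Theorem 4.1, Hölder recovery is possible for every $1\le k<N$, and the optimal exponent is $k/(k+N)$.

**Example 4.2.** Given $0<s_0<s<k<\ell\le N$, the choice $a=(\ell-s_0)/(\ell-s)$ and $L=as/s_0$ produces local dimensions $s_0$ and $s$. As $\ell\downarrow k$, the exponent $\beta^*$ tends to $(k-s)/(k-s_0)$. For $k<N$, the bound in Theorem 3.1 i) is therefore optimal for every nondegenerate family. Letting $s_0\to0$ shows the same for Theorem 3.1 ii), and hence for [1, Theorem 2.2 ii)].

## 5 Proof of Theorem 2.1

*Reduction to the one-parameter setting.* For $A\in\mathbb N$, let $\Pi_{\beta,A}(\Phi)$ be the supremum of $\mu(E)$ over the compact sets $E\subseteq[0,1]^N$ satisfying
$$\|X-X'\|\le A\|\Phi(X-X')\|^\beta,\qquad X,X'\in E.\tag{5.1}$$
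The set on which a $\beta$-Hölder decoder succeeds is closed and satisfies (5.1) for some $A$. Conversely, on any set satisfying (5.1), $\Phi$ has a $\beta$-Hölder inverse, which extends to $\mathbb R^k$ coordinate by coordinate [16]. Hence $\Pi_\beta=\sup_A\Pi_{\beta,A}$.

If $\Phi_j\to\Phi$ and compact sets $E_j$ converge to $E$ in the Hausdorff metric, then (5.1) passes to the limit and $\mu(E)\ge\limsup\mu(E_j)$. Thus $\Pi_{\beta,A}$ is upper semicontinuous, and the set of $\mathbf t$ satisfying (2.2) is Borel.

Let $t^0$ be a point at which the derivatives of $\phi$ of order at most $e$ span $\mathcal V$. Set $W=(e+1)^p$ and $J=W(e+1)$, and consider the curve
$$\gamma(u)=\big(u^{W+(e+1)^{l-1}}\big)_{l=1}^p.$$
Along $\gamma$, the monomials of degree at most $e$ become distinct powers of $u$ with exponents below $J$. The Taylor remainder of order $e+1$ becomes $O(u^J)$. For every $X\ne0$, the function $\langle\phi(t^0+\gamma(u)),X\rangle$ therefore has a nonzero derivative of order below $J$ at $u=0$.

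By continuity, the derivatives of $u\mapsto\phi(w+\gamma(u))$ of order at most $J$ span $\mathcal V$ for all $w$ near $t^0$ and all $u$ in some interval $[0,u_0]$. After rescaling $u$ and multiplying by a constant, each such curve satisfies (2.3). Multiplying a measurement by a nonzero constant does not change $\Pi_\beta$.

For a.a. $\mathbf t^0\in\mathcal O^k$, this construction applies to each of the $k$ components. The theorem in the one-parameter setting then gives (2.2) at $(w_i+\gamma_i(u_i))_{i=1}^k$, for every $\mathbf w$ near $\mathbf t^0$ and a.a. small $\mathbf u$. By Fubini's theorem, there are arbitrarily small $\mathbf u$ for which this holds for a.a. such $\mathbf w$. Hence (2.2) holds almost everywhere in a neighborhood of $\mathbf t^0$. Countably many of these neighborhoods cover almost all of $\mathcal O^k$.

From now on we work in the one-parameter setting. Fix $\Phi=\Phi_{\mathbf u}$ satisfying Propositions 2.1 and 2.2.

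*The lower bound.* Fix $\kappa<k$, $\beta'>\beta$, and $0<\varepsilon<(k-\kappa)(\beta'-\beta)$. Let $E_l$ be the set of $X\in[0,1)^N$ such that $\delta_0(X)\ge2^{-l}$ and $\rho_\kappa(X,\delta)\le\delta^{\beta'}$ for all $\delta\le2^{-l}$. These sets increase, and their union contains $\mu$-a.a. points with $\beta_\kappa>\beta'$.

We claim that, for $\delta$ sufficiently small in terms of $l$,
$$X,X'\in E_l\ \text{ and }\ \|\Phi(X-X')\|\le\delta\quad\Longrightarrow\quad\|X-X'\|\le\delta^\beta.\tag{5.2}$$
Suppose that $\|X-X'\|>\delta^\beta$. Choose $\rho$ with $\rho/8<\|X-X'\|\le\rho/4$, and put $r=\rho_\kappa(X,\delta)$. Then $\delta\le r\le\delta^{\beta'}\le\min\{\rho,2^{-l}\}$. The maximality of $r$ and Proposition 2.1, applied at scale $r$, give
$$(r/\rho)^\kappa\le\frac{\mu(B(X,r))}{\mu(B(X,\rho))}\le r^{-\varepsilon}(r/\rho)^k.$$
Hence $(\rho/r)^{k-\kappa}\le\delta^{-\varepsilon}$. This contradicts $\rho/r\ge\delta^{-(\beta'-\beta)}$ and proves (5.2).

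Since $E_l$ is bounded, (5.2) implies (5.1) on $E_l$ for some $A$. Thus $\Pi_\beta(\Phi)\ge\mu(E_l)$. Letting $l\to\infty$, then $\beta'\downarrow\beta$ and $\kappa\uparrow k$, proves the lower bound.

*The upper bound.* Let $g$ be $\beta$-Hölder continuous, and set $E=\{X:g(\Phi X)=X\}$. Let $\tilde\delta$ be the smallest dyadic number that is at least $\delta^\beta$, and consider the partition given by
$$R_\delta(X)=Q_{\tilde\delta}(X)\cap S_\delta(X).$$
A cube of side $\rho\ge\delta$ meets at most $C(\rho/\delta)^k$ of the sets $S_\delta(X)$. The intersection of each of them with $E$ has diameter at most $C\delta^\beta$, and so meets a bounded number of $\tilde\delta$-cubes. Lemma 3.1 therefore applies with $s=k$.

Fix $\kappa>k$ and $\varepsilon>0$, and take $\rho=\rho_\kappa(X,\delta)$. We apply Lemma 3.1, Proposition 2.2, and the maximality of $\rho$, in this order. For $\mu$-a.a. $X\in E$ and small $\delta$, they give
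$$\begin{aligned}\delta^\varepsilon(\delta/\rho)^k\mu(B(X,\rho))&\le\mu(R_\delta(X))\\&\le\delta^{-\varepsilon}\max_{\delta\le r\le\tilde\delta}(\delta/r)^k\mu(B(X,r))\\&\le\delta^{-\varepsilon}(\tilde\delta/\rho)^{\kappa-k}(\delta/\rho)^k\mu(B(X,\rho)).\end{aligned}$$
Hence $\rho\le2\delta^{\beta-2\varepsilon/(\kappa-k)}$. Letting $\varepsilon\to0$ and then $\kappa\downarrow k$ along sequences shows that $\beta_+\ge\beta$ at $\mu$-a.a. points of $E$. This proves the upper bound. ∎

## 6 Proofs of Propositions 2.1 and 2.2

We repeatedly use the following fact. Let $\sigma,\sigma'$ be Borel measures of mass at most one on $\mathbb R^d$, and let $Q(y)$ be the cube containing $y$ in some grid of side $r$. Then, for $\theta>0$,
$$\sigma'\{y:\sigma'(Q(y))\le\theta\,\sigma(B(y,r))\}\le3^d\theta.\tag{6.1}$$
Indeed, every cube $Q$ containing such a point satisfies $\sigma'(Q)\le\theta\sigma(3Q)$, and we can sum over $Q$.

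Both propositions are obtained by revealing the measurements one at a time and applying the next lemma to conditional distributions.

**Lemma 6.1.** *Assume (2.3), and let $\varepsilon>0$. There is a $c>0$ such that the following holds for all sufficiently small $\delta$ and every probability measure $\nu$ on $[0,1)^N$. Set*
$$p(u,X)=\nu\{Y:|f_Y(u)-f_X(u)|\le\delta\}.$$
*There is a Borel set $\mathcal E\subseteq[0,1)\times[0,1)^N$ with $(\lambda\times\nu)(\mathcal E)\le\delta^c$ such that:*

i) *if $(u,X)\notin\mathcal E$, then $p(u,X)\le\delta^{-\varepsilon}\max_{\delta\le r\le1}(\delta/r)\,\nu(Q_r(X))$;*

ii) *if $(u,X),(u,X')\notin\mathcal E$ and $|f_X(u)-f_{X'}(u)|\le\delta$, then $\|X-X'\|\,p(u,X)\le\delta^{1-\varepsilon}$.*

The set $\mathcal E$ constructed below is defined by finitely many inequalities involving values of polynomials and $\nu$-masses of explicit sets. It is therefore jointly Borel when $\nu$ depends on further parameters in a Borel manner. In both propositions it suffices to consider countably many $\varepsilon$, and to obtain a loss of $C\delta^{-(k+1)\varepsilon}$ in place of $\delta^{-\varepsilon}$.

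*Proof of Proposition 2.2.* Let $S^i(X)$ be the set of matrices whose first $i$ measurements lie in the same dyadic $\delta$-intervals as those of $X$. For fixed $\rho$ and $u_1,\dots,u_{i-1}$, the sets $Q_\rho(X)\cap S^{i-1}(X)$ form a partition. Apply Lemma 6.1 i), in the variable $u_i$, to the normalized restriction of $\mu$ to each member of positive mass. Outside a set of pairs $(\mathbf u,X)$ of measure at most $\delta^c$, we obtain
$$\mu\big(Q_\rho(X)\cap S^i(X)\big)\le\delta^{-\varepsilon}\max_{\delta\le r\le\rho}\frac\delta r\,\mu\big(Q_r(X)\cap S^{i-1}(X)\big).$$
There are $O(\log(1/\delta))$ choices of $(i,\rho)$. By the Borel–Cantelli lemma, for a.a. $(\mathbf u,X)$ all these inequalities hold once $\delta$ is small.

Iterating them produces radii $\rho\ge r_1\ge\dots\ge r_k\ge\delta$ with
$$\mu\big(Q_\rho(X)\cap S_\delta(X)\big)\le\delta^{-k\varepsilon}\frac{\delta^k}{r_1\cdots r_k}\,\mu(Q_{r_k}(X))\le\delta^{-k\varepsilon}(\delta/r_k)^k\mu(B(X,r_k)).$$
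Fubini's theorem completes the proof. ∎

*Proof of Proposition 2.1.* Fix $\delta$, $\rho\in[\delta,4]$, and a shift $\omega\in\{0,\tfrac12\}^{N+k}$, and put
$$\Psi(X)=\big(X/\rho,\ \Phi_{\mathbf u}X/(4\delta)\big)+\omega.$$
For $0\le i\le k$, let $G_i(X)$ be the set of $Y$ for which the first $N+i$ coordinates of $\Psi(Y)$ and $\Psi(X)$ have the same integer parts. Then $G_0(X)\subseteq B(X,\rho)$, and the partition given by $G_{i-1}$ depends only on $u_1,\dots,u_{i-1}$.

For $1\le i\le k$, apply Lemma 6.1 at scale $4\delta$, in the variable $u_i$, to the normalized restriction of $\mu$ to $G_{i-1}(X)$. Call $(\mathbf u,X)$ *exceptional at scale $\delta$* if, for some $\rho$ and $\omega$, it belongs to one of the resulting sets $\mathcal E$ or violates
$$\mu(G_k(X))>\delta^\varepsilon\mu(B(X,\delta)).\tag{6.2}$$
The mapping $\Psi$ takes $B(X,\delta)$ into $B(\Psi(X),1)$. By (6.1), applied to the image of $\mu$, inequality (6.2) fails on a set of measure $O(\delta^\varepsilon)$.

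The measures of the exceptional sets are thus summable over $\delta$. By the Borel–Cantelli lemma and Fubini's theorem, for a.a. $\mathbf u$ there is a Borel function $\delta_0$, positive $\mu$-almost everywhere, such that $(\mathbf u,X)$ is not exceptional at any scale $\delta\le\delta_0(X)$. We set $\delta_0=0$ outside $[0,1)^N$.

Now let $X,X',\delta,\rho$ be as in the proposition. Then $\rho\le4$ and $\|\Psi(X)-\Psi(X')\|\le1/4$. We can therefore choose $\omega$ so that $X'\in G_i(X)$ for all $i$. Lemma 6.1 ii) gives
$$\mu(G_i(X))\le\frac{8(4\delta)^{1-\varepsilon}}\rho\,\mu(G_{i-1}(X)),\qquad i=1,\dots,k.$$
Multiplying these inequalities and using (6.2), we obtain
$$\mu(B(X,\delta))\le C\delta^{-(k+1)\varepsilon}(\delta/\rho)^k\mu(B(X,\rho)).\qquad∎$$

We deduce Lemma 6.1 from its polynomial case. Fix $D\ge1$, and let $\mathcal P$ be the set of polynomials of degree at most $D$ with coefficients in $[0,1)$. For a probability measure $\nu$ on $\mathcal P$, write
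$$p_r(u,P)=\nu\{R:|R(u)-P(u)|\le r\}.$$
In the next two lemmas, $\varepsilon>0$ is arbitrary and $\delta$ is sufficiently small. The exponent $c>0$ and the smallness of $\delta$ depend only on $D$ and $\varepsilon$.

**Lemma 6.2.** *Outside a subset of $[0,1)\times\mathcal P$ of $(\lambda\times\nu)$-measure at most $\delta^c$,*
$$p_\delta(u,P)\le\delta^{-\varepsilon}\max_{\delta\le r\le1}(\delta/r)\,\nu(Q_r(P)).$$

*Proof.* This is a pointwise form of the restricted projection theorem [13, 14]. It is derived from [14, Theorem 1.11] in Appendix A. ∎

**Lemma 6.3.** *There is a subset of $[0,1)\times\mathcal P$ of $(\lambda\times\nu)$-measure at most $\delta^c$ with the following property. If $(u,P)$ and $(u,P')$ lie outside it and $|P(u)-P'(u)|\le\delta$, then*
$$\|P-P'\|\,p_\delta(u,P)\le\delta^{1-\varepsilon}.$$

*Proof of Lemma 6.1.* Let $h$ be the smallest dyadic number that is at least $\delta^{\varepsilon/J}$, and choose $D\ge J$ with $D\varepsilon/J\ge2$. On a dyadic interval $[a,a+h)$, let $TX$ be the Taylor polynomial of degree $D$ of $v\mapsto f_X(a+hv)$ at $0$. By (2.3), for small $\delta$ and $v\in[0,1]$,
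$$c\delta^\varepsilon\|X\|\le\|TX\|\le\tfrac12\|X\|,\qquad|f_X(a+hv)-TX(v)|\le C\delta^2\|X\|.$$
After a translation, the image of $\nu$ under $T$ is a measure on $\mathcal P$. Apply Lemmas 6.2 and 6.3 to it at scale $2\delta$. The approximation bound gives $p(a+hv,X)\le p_{2\delta}(v,TX)$. It also shows that the hypothesis of ii) implies $|TX(v)-TX'(v)|\le2\delta$. Lemma 6.3 therefore yields ii) with right-hand side $C\delta^{1-2\varepsilon}$.

For i), the preimage of an $r$-cube containing $TX$ lies in $B(X,C\delta^{-\varepsilon}r)$. Hence Lemma 6.2 gives
$$p(u,X)\le C\delta^{-2\varepsilon}\max_{\delta\le r\le1}(\delta/r)\,\nu(B(X,r)).$$
By (6.1), outside a set of $\nu$-measure $O(\delta^\varepsilon\log(1/\delta))$, we have $\nu(B(X,r))\le\delta^{-\varepsilon}\nu(Q_r(X))$ for all these $r$. Take the union of the exceptional sets over all intervals $[a,a+h)$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

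It remains to prove Lemma 6.3. The graphs of $P$ and $P'$ may be tangent to high order, so we cannot use transversality for $P-P'$ itself. At each height $r$, we instead magnify the region in which the two graphs stay within distance $r$ of each other. Some derivative of the magnified difference is then transversal. This rules out concentration of the magnified measure near $P$, and Lemma 6.2 forces $p_r(u,P)$ to decay almost linearly over a range of scales below $r$.

*Proof of Lemma 6.3.* We may assume that $\varepsilon<1/5$, and it suffices to obtain the bound $2\delta^{1-5\varepsilon}$. Let $K\ge D+2$ be dyadic. For $0\le j\le D$, let $\tau_j$ be the smallest dyadic number that is at least $\delta^{\varepsilon(\varepsilon/4)^j}$. Then $\tau_{j+1}\ge\tau_j^{\varepsilon/4}/2$.

*Step 1: the exceptional set.* Fix dyadic $h,r\in[\delta,1]$ and $\tau\in\{\tau_0,\dots,\tau_{D-1}\}$. For a dyadic interval $I=[a,a+h)\subseteq[0,1)$, write
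$$u=a+hv,\qquad\widehat P(v)=P(a+hv)/r.$$
For every unit dyadic cube $\mathcal C$ charged by the image of $\nu$ under $P\mapsto\widehat P$, let $\nu_{\mathcal C}$ be the normalized restriction of this image to $\mathcal C$. A dyadic subcube of $\mathcal C$ of side $\zeta\in[\tau,1]$ is *heavy* if its $\nu_{\mathcal C}$-mass exceeds $\tau^{-\varepsilon}\zeta$. Heavy cubes have side $\zeta<\tau^\varepsilon$, and $\mathcal C$ contains at most $\tau^\varepsilon/\zeta$ heavy cubes of side $\zeta$.

For $u\in I$ and $\widehat P\in\mathcal C$, put
$$\pi(u,P)=\nu_{\mathcal C}\{R:|R(v)-\widehat P(v)|\le\tau\}.$$
Declare $(u,P)$ exceptional if $\mathcal C$ is not charged, or if one of the following holds.

(a) $\widehat P$ lies in no heavy cube, and $\pi(u,P)>\tau^{1-2\varepsilon}$.

(b) $p_{\tau r}(u,P)>\tau^{-\varepsilon}\,\pi(u,P)\,p_{Kr}(u,P)$.

(c) There are $j<D$ and a heavy cube of side $\zeta$ and center $R$, lying in $\mathcal C$ or in a neighbor of $\mathcal C$, such that $Z=R-\widehat P$ satisfies
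$$|Z^{(j)}(v)|<\zeta\tau^{-\varepsilon/2}\,|Z^{(j+1)}(v)|.$$

By Lemma 6.2 at scale $\tau$, applied to a translate of each $\nu_{\mathcal C}$, event (a) has measure at most $\tau^c$.

For (b), fix $u$ and $\mathcal C$. The values $P(u)$ with $\widehat P\in\mathcal C$ lie in a closed interval of length $(D+1)r$. Let $H$ be the closed $r$-neighborhood of this interval. Let $\sigma'$ and $\sigma$ be the distributions of $P(u)$ under $\nu$ conditioned on $\widehat P\in\mathcal C$ and on $P(u)\in H$, respectively. For $\widehat P\in\mathcal C$ we have $H\subseteq B(P(u),Kr)$, and therefore
$$\sigma'(B(P(u),\tau r))=\pi(u,P),\qquad\sigma(B(P(u),\tau r))\ge\frac{p_{\tau r}(u,P)}{p_{Kr}(u,P)}.$$
By (6.1), event (b) has measure at most $3\tau^\varepsilon$.

For (c), let $G$ be a polynomial of degree at most $D$. The identity $G'/G=\sum_l(v-z_l)^{-1}$ shows that $|G(v)|<\theta|G'(v)|$ can hold only within distance $D\theta$ of a complex root $z_l$. This set of $v$ has measure at most $2D^2\theta$. For fixed $P$ and $I$, the measure of the set of $v$ satisfying (c) is thus at most
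$$C\sum_{\zeta}\frac{\tau^\varepsilon}{\zeta}\,\zeta\tau^{-\varepsilon/2}\le C\tau^{\varepsilon/2}\log(1/\tau).$$

There are $O(\log^2(1/\delta))$ triples $(h,r,\tau)$, and each $\tau$ is bounded by a fixed positive power of $\delta$. The union of all the exceptional sets therefore has measure at most $\delta^c$.

*Step 2: decay over one range of scales.* Let $(u,P)$ and $(u,P')$ be nonexceptional, and suppose that $\Delta=P-P'$ satisfies $|\Delta(u)|\le\delta$. We claim that, for every dyadic $r$ with $\delta^{1-\varepsilon}\le r<\|\Delta\|$, there is a $\tau\in\{\tau_0,\dots,\tau_{D-1}\}$ such that
$$p_{\tau r}(u,P)\le\tau^{1-3\varepsilon}\,p_{Kr}(u,P).\tag{6.3}$$

Consider the dyadic intervals containing $u$. For the one of length $1$, we have $\|\widehat\Delta\|=\|\Delta\|/r>1$. For the one of length $\delta$, we have $\|\widehat\Delta\|\le C\delta/r\le1$. Choose $I$ such that $\|\widehat\Delta\|\le1$ for $I$, while $\|\widehat\Delta\|>1$ for its parent. These two magnifications differ by one of two fixed affine substitutions, so $\|\widehat\Delta\|\ge c$ for $I$.

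By Taylor's formula, some derivative of $\widehat\Delta$ at $v$ has modulus at least $c>\tau_D$. On the other hand, $|\widehat\Delta(v)|\le\delta/r\le\tau_0$. Hence there is a $j<D$ with
$$|\widehat\Delta^{(j)}(v)|\le\tau_j,\qquad|\widehat\Delta^{(j+1)}(v)|>\tau_{j+1}.$$
Set $\tau=\tau_j$.

Suppose that $\widehat P$ lies in a heavy cube of side $\zeta$ and center $R$. Then $\tau\le\zeta<\tau^\varepsilon$, and $Z=R-\widehat{P'}$ is within $\zeta$ of $\widehat\Delta$. It follows that
$$|Z^{(j)}(v)|\le C\zeta,\qquad|Z^{(j+1)}(v)|\ge\tfrac12\tau^{\varepsilon/4}-C\tau^\varepsilon\ge\tfrac14\tau^{\varepsilon/4}.$$
Since $\|\widehat\Delta\|\le1$, the unit cubes containing $\widehat P$ and $\widehat{P'}$ are equal or neighbors. Thus $(u,P')$ satisfies (c), a contradiction.

So $\widehat P$ lies in no heavy cube. As $(u,P)$ satisfies neither (a) nor (b), inequality (6.3) follows.

*Step 3: iteration.* If $\|\Delta\|\le2\delta^{1-\varepsilon}$, there is nothing to prove. Otherwise, let $r_0$ be the largest dyadic number below $\|\Delta\|$, so that $r_0\ge\|\Delta\|/2$. As long as $r_l\ge\delta^{1-\varepsilon}$, apply (6.3) with $r=r_l$, and put $r_{l+1}=\tau r_l/K$. For small $\delta$,
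$$p_{Kr_{l+1}}(u,P)\le(r_{l+1}/r_l)^{1-4\varepsilon}\,p_{Kr_l}(u,P).$$
Stop at the first $l$ with $r_l<\delta^{1-\varepsilon}$. Then $Kr_l\ge\tau_0r_{l-1}\ge\delta$, and consequently
$$p_\delta(u,P)\le p_{Kr_l}(u,P)\le(r_l/r_0)^{1-4\varepsilon}\le\frac{2\delta^{1-5\varepsilon}}{\|\Delta\|}.\qquad∎$$

## 7 Proof of Theorem 2.2

For the family (2.1), the mapping $X\mapsto\langle\phi(\cdot),X\rangle$ identifies matrices with polynomials of degree below $mn$, and the measurements are point evaluations. We use an interpolation problem of Abel–Goncharov type.

By Hermite interpolation and continuity, there are short disjoint dyadic intervals $T_1,\dots,T_k$ with the following property. For all nodes $\xi_{i,j}\in T_i$ and all polynomials $R$ of degree below $kM$,
$$\|R\|\le C\max_{1\le i\le k,\ 0\le j<M}|R^{(j)}(\xi_{i,j})|.\tag{7.1}$$

Put $\alpha=1-s/k$. For small dyadic $\delta$, let $r_j=\delta^{\alpha^j}$, $0\le j\le M$. In this section the radii $r_j$ and $r$ need not be dyadic. For $\mathbf t\in T_1\times\dots\times T_k$, let $I_i(r)$ be the dyadic interval containing $t_i$ whose length lies in $(r^{s/k}/2,r^{s/k}]$. Let $\xi_{i,j}$ be the left endpoint of $I_i(r_j)$.

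By (7.1), there is a unique polynomial $P_{\mathbf t}$ of degree $kM<mn$ with leading coefficient $r_M$ such that $P_{\mathbf t}^{(j)}(\xi_{i,j})=0$ for all $i$ and all $j<M$. It satisfies $r_M\le\|P_{\mathbf t}\|\le Cr_M$. We claim that
$$|P_{\mathbf t}^{(l)}|\le Cr\quad\text{on }I_i(r),\qquad\text{whenever }l\le j<M\text{ and }r_j\le r\le r_{j+1}.\tag{7.2}$$
We argue by downward induction on $j$. On $I_i(r_{j+1})$ we have $|P_{\mathbf t}^{(j+1)}|\le Cr_{j+1}$, by the norm bound if $j=M-1$ and by the induction hypothesis otherwise. The derivative of order $j$ vanishes at a point of $I_i(r)$, and $r^{s/k}r_{j+1}\le r^{s/k}r^\alpha=r$. This gives (7.2) for $l=j$. Each lower derivative also has a zero in $I_i(r)$, which gives the remaining cases. In particular, $\|\Phi_{\mathbf t}P_{\mathbf t}\|\le C\delta$.

Let $r_j\le r\le r_{j+1}$, and suppose that $t'_i\in I_i(r)$ for all $i$. The nodes $\xi_{i,l}$ of $\mathbf t$ and $\mathbf t'$ coincide for $l>j$, and they lie in $I_i(r)$ for $l\le j$. By (7.1) and (7.2), $\|P_{\mathbf t}-P_{\mathbf t'}\|\le Cr$.

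For $r\in[\delta,r_M]$, the set $\mathcal W_\delta$ of all the polynomials $P_{\mathbf t}$ is therefore covered by $Cr^{-s}$ balls of radius $Cr$. It also has at most $C\delta^{-s}$ elements and lies in $B(0,Cr_M)$. Hence, for every $r\le1$, it is covered by $Cr^{-s}$ balls of radius $r$.

Set $\mathcal U=\{0\}\cup\bigcup_\delta\mathcal W_\delta$, which is compact. All but $O(\log(1/r))$ of the sets $\mathcal W_\delta$ lie in $B(0,r)$, so $\overline{\dim}_{\mathrm B}(\mathcal U)\le s$. Finally, for $\beta>\alpha^M$ and every $\mathbf t\in T_1\times\dots\times T_k$,
$$\frac{\|\Phi_{\mathbf t}P_{\mathbf t}\|}{\|P_{\mathbf t}\|^{1/\beta}}\le C\delta^{1-\alpha^M/\beta}\longrightarrow0\qquad\text{as }\delta\to0.\qquad∎$$

## Appendix A: Proof of Lemma 6.2

Set $q=1+1/D$. We use the following special case of Zahl's theorem.

**Theorem A.1** ([14, Theorem 1.11 and Example 1.10]). *Let $\eta>0$, and let $\delta$ be sufficiently small in terms of $D$ and $\eta$. Suppose that a finite set $\mathcal F\subseteq\mathcal P$ has at most $r/\delta$ elements in every $C^D([0,1])$-ball of real radius $r\ge\delta$. Let $\chi_R$ be the indicator function of the $\delta$-neighborhood of the graph of $R$ over $[0,1]$. Then*
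$$\Big\|\sum_{R\in\mathcal F}\chi_R\Big\|_{L^q(\mathbb R^2)}\le\delta^{-\eta}(\delta\,\#\mathcal F)^{1/q}.$$

The function $\Lambda(P)=\max_{\delta\le r\le1}(\delta/r)\nu(Q_r(P))$ is constant on $\delta$-cubes, and $\nu(Q_\delta(P))\le\Lambda(P)\le1$. Discard the $\delta$-cubes of mass below $\delta^{D+2}$, whose total mass is at most $\delta$. Sort the others into $O(\log^2(1/\delta))$ classes, according to the dyadic numbers $w$ and $\Lambda_0$ with
$$w\le\nu(Q)<2w,\qquad\Lambda_0\le\Lambda<2\Lambda_0.$$
It suffices to treat one class. Let $\mathcal F$ be its set of centers, and let $\nu'$ be the restriction of $\nu$ to its cubes. Then $w\,\#\mathcal F\le1$ and $w\le\Lambda_0$. A dyadic cube of side $r\in[\delta,1]$ contains at most $2\Lambda_0r/(w\delta)$ elements of $\mathcal F$.

We split $\mathcal F$ into sets to which Theorem A.1 applies. First split it according to the residues of the grid coordinates modulo a large integer $L$. List each part so that the elements of every dyadic cube are consecutive, and color the list cyclically with $\lceil L\Lambda_0/w\rceil$ colors. Each color class is $L\delta$-separated and has at most $1+2r/(L\delta)$ elements in a dyadic cube of side $r$.

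By equivalence of norms, a $C^D$-ball of radius $r$ contains at most one element of a color class if $r<cL\delta$, and at most $Cr/(L\delta)$ elements otherwise. For $L$ large in terms of $D$, we thus obtain $A\le C\Lambda_0/w$ sets satisfying the hypothesis of Theorem A.1.

For $u\in[0,1]$, let $G(u,y)=\nu'\{P:|P(u)-y|\le2\delta\}$. This function is dominated by a sum of boundedly many vertical translates of $2w\sum_{R\in\mathcal F}\chi_R$. Theorem A.1, the triangle inequality, and Hölder's inequality give
$$\|G\|_{L^q}\le C\delta^{-\eta}wA^{1-1/q}(\delta\,\#\mathcal F)^{1/q},\qquad\text{and hence}\qquad\iint G^q\le C\delta^{1-2\eta}\Lambda_0^{1/D}.$$

Define $p'_\delta$ as $p_\delta$, with $\nu'$ in place of $\nu$. If $|y-P(u)|\le\delta$, then $G(u,y)\ge p'_\delta(u,P)$. Writing $G^q=G\cdot G^{1/D}$ and using Fubini's theorem, we obtain
$$2\delta\iint p'_\delta(u,P)^{1/D}\,\mathrm d\nu'(P)\,\mathrm du\le\iint G^q\le C\delta^{1-2\eta}\Lambda_0^{1/D}.$$

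Take $\eta=\varepsilon/(8D)$. By Markov's inequality, $p'_\delta\le\delta^{-\varepsilon/2}\Lambda_0$ outside a set of $(\lambda\times\nu')$-measure $O(\delta^{\varepsilon/(4D)})$. For each $u$, apply (6.1) to the distributions of $P(u)$ under $\nu$ and $\nu'$. It gives $p_\delta\le\delta^{-\varepsilon/2}p'_\delta$ outside a set of $\nu'$-measure at most $3\delta^{\varepsilon/2}$. Together, these bounds give $p_\delta\le\delta^{-\varepsilon}\Lambda$. Summing the exceptional measures over the classes completes the proof. ∎
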